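# Hardness of the Thresholds Implied by Truncated Quadratic Regularization of Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the reconstruction of an image from linear data by global minimization of a least-squares term plus a truncated quadratic function of the differences between neighboring pixels. For one-dimensional signals, Nikolova showed that a linear-algebra test sorts the differences into two kinds: those that vanish for all data, and those that avoid a gap between two explicit thresholds. She left open the search for explicit expressions for other families of differences.**

**We prove that on the square grid this test has no efficient counterpart unless P = NP. It is $\Sigma_2^p$-hard to decide whether a given difference is an edge for some data. It is also $\Sigma_2^p$-hard to decide whether it ever takes a nonzero value below the truncation point. Hence, unless P = NP, neither of the two best possible thresholds can be approximated in polynomial time within any finite factor. The hard operators are noninjective, and their norm is polynomially small compared with the smoothing parameter. In that regime the first problem is $\Sigma_2^p$-complete. For injective operators, the upper threshold is NP-hard to approximate within any constant factor below $\sqrt{\pi/2}$, and its exact computation is NP-hard even for diagonal operators.**

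***Index Terms*—Computational complexity, edge detection, inverse problems, polynomial hierarchy, Potts model, weak membrane.**

## I. Introduction

We consider an image $x\in\mathbb R^n$ on a square grid of $n=N^2$ pixels, observed through a linear operator $A:\mathbb R^n\to\mathbb R^m$. A *link* $k$ is a pair of horizontally or vertically adjacent pixels, and $(Dx)_k$ is the difference of $x$ across it. Given data $y\in\mathbb R^m$, the estimate $\hat x$ is a global minimizer of

$$\mathcal E(x,y)=\|Ax-y\|^2+\Phi(x),\qquad \Phi(x)=\sum_k\varphi((Dx)_k),\tag{1}$$

$$\varphi(t)=\min\{\lambda^2t^2,\alpha\},\qquad \alpha>0,\ \lambda>0.\tag{2}$$

The link $k$ is an *edge* of $x$ if $|(Dx)_k|\ge\theta:=\sqrt\alpha/\lambda$. The set of edges is denoted by $\mathcal J(x)$. This estimator goes back to [1], [2], and it is a discrete form of the model in [3].

Nikolova [4] analyzed (1)–(2) for signals, assuming $A\mathbf 1\ne0$. Let $u_k$ be the unit step at position $k$, and put

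$$\xi_k=\min_{c\in\mathbb R}\|A(u_k-c\mathbf 1)\|^2,\qquad \Gamma_k=\sqrt{\xi_k/(\lambda^2+\xi_k)}.\tag{3}$$

If $\xi_k=0$, the difference is *unobservable*: it vanishes at every global minimizer, for all data [4, Th. 4]. If $\xi_k>0$, it is *observable*, and its magnitude never lies strictly between $\theta\Gamma_k$ and $\theta/\Gamma_k$ [4, Th. 3]. An observable difference does become an edge, since $su_k$ is a global minimizer for $y=sAu_k$ and large $s$. Explicit expressions for general families of differences were left in [4] as an open question. Images are the principal case, and there the differences are linearly dependent.

Further data-independent bounds for nonconvex regularization were obtained in [5]–[7]. They are necessary conditions on minimizers. Minimization for *given* data is NP-hard, already for signals [8], [9]. Since (3) is explicit nonetheless, that result does not settle the difficulty of the thresholds. We know of no earlier lower bound on the cost of computing them.

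The best thresholds that hold for all data are

$$\theta_k^-=\sup\{|(D\hat x)_k|:k\notin\mathcal J(\hat x)\},\qquad \theta_k^+=\inf\{|(D\hat x)_k|:k\in\mathcal J(\hat x)\}.\tag{4}$$

Here $\hat x$ runs over all global minimizers for all $y$, and $\inf\emptyset=\infty$.

Our main result is that, for images, the questions "$\theta_k^->0$?" and "$\theta_k^+<\infty$?" are both hard for $\Sigma_2^p$, the second level of the polynomial hierarchy. Efficiently computable necessary conditions remain possible. Unless P = NP, however, they miss the true thresholds by an infinite factor for some operators. We also show that, for a class of injective operators, $\theta_k^+$ is governed by the maximum of the expression in (3) over all binary vectors, which is NP-hard to approximate. All our hard instances have $\|A\|$ small compared with $\lambda$, in the sense of (5) below.

Encoding a combinatorial problem by sparse linear combinations is a standard technique [10], [8]. The alternation of quantifiers that we use resembles the one for the covering radius of a code [11], [12]. The new ingredient is geometric: the operator forces every contour through a prescribed link to spell out a truth assignment, whatever the data.

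### A. Organization of the Paper

Section II describes the edge sets of global minimizers under strong smoothing. Section III gives the main theorem and the operator behind it. Injective operators are treated in Section IV, and Section V concludes. Appendix A contains a reformulation of (1), and the proofs are in Appendixes B–D.

## II. Edge Sets That Can Arise at a Global Minimizer

Let $J$ be a set of links, with cardinality $\#J$. Its *regions* are the connected components of the grid after the links of $J$ are deleted. Let $X_J$ be the space of images that are constant on each region, and put $W_J=AX_J$. For a set of pixels $S$, we write $\mathbf 1_S$ for its indicator and $\partial S$ for the set of links with exactly one pixel in $S$.

We call $J$ *economical* if no $J'$ satisfies both $\#J'<\#J$ and $W_{J'}\supseteq W_J$. Every link of an economical set joins two different regions, since otherwise it could be dropped without changing $X_J$.

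We say that the smoothing is *strong* if

$$\eta:=\frac{n^2\|A\|^2}{\lambda^2}\le\frac1{2n},\tag{5}$$

where $\|A\|$ is the spectral norm.

*Proposition 1:* Assume (5). Then $J=\mathcal J(\hat x)$ for some $y$ and some global minimizer $\hat x$ of $\mathcal E(\cdot,y)$ if and only if $J$ is economical.

Related comparisons of spans are used for $\ell_0$ regularization in [13].

*Example 1:* Assume (5), and let $Ax=(x_p,x_{p'})$ for two distinct pixels far from the border. The nonempty economical sets are the minimum cuts between $p$ and $p'$, namely $\partial\{p\}$ and $\partial\{p'\}$. No other link is ever an edge. Yet $A$ detects every step that separates $p$ from $p'$. Thus, for images, a step can be visible in the data and never be reconstructed. △

## III. Deciding Whether a Difference Is Observable

Let $\psi(\sigma,\tau)$ be a conjunction of clauses, each with at most three literals on distinct Boolean variables. We call $\psi$ *positive* if there is a $\sigma$ for which $\psi(\sigma,\cdot)$ is unsatisfiable, and *negative* otherwise. Deciding whether $\psi$ is positive is $\Sigma_2^p$-complete [14], [15].

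*Theorem 1:* From $\psi$ one can construct in polynomial time a grid of $n=N^2$ pixels, two links $k_1,k_2$, and a matrix $A$ with integer entries in $[-8,8]$ and $A\mathbf 1\ne0$. For all $\alpha>0$ and $\lambda\ge n^3$, condition (5) holds, and so do the following statements.

a) If $\psi$ is negative, then for *every* $y$, every global minimizer satisfies
$$(D\hat x)_{k_1}=(D\hat x)_{k_2}=0.$$

b) If $\psi$ is positive, then $\theta_{k_1}^+\le N\sqrt\alpha$. Moreover, for all $y$ in a nonempty *open* set, every global minimizer satisfies
$$|(D\hat x)_{k_1}|\ge\theta,\qquad 0<|(D\hat x)_{k_2}|<\theta.$$

*Remark 1:* The objective with parameters $(cA,\lambda)$ at $x$ equals the objective with parameters $(A,\lambda/c)$ at $cx$. Hence any prescribed value of $\lambda$ can be reached by rescaling $A$. This preserves (5) and multiplies the thresholds by a known factor. △

*Corollary 1:* Fix rational $\alpha,\lambda>0$. Given a square grid, a rational matrix $A$, and a link $k$, it is $\Sigma_2^p$-hard to decide whether $\theta_k^+<\infty$, and also to decide whether $\theta_k^->0$. On instances satisfying (5), the first problem is $\Sigma_2^p$-complete.

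An approximation within a finite factor distinguishes zero from nonzero and finite from infinite. So neither threshold has such an approximation in polynomial time unless P = NP. Moreover, unless NP = coNP, neither answer to either question always has a short, efficiently verifiable certificate. Because b) holds on an open set, the hardness persists if a null set of data is disregarded in (4).

### A. The Observation Operator

The operator samples the discrete Laplacian at certain pixels, called *sites*, and mixes the samples. Distances between pixels are taken in the $\ell_1$ norm.

*The formula.* Let $\psi$ have $d$ clauses. Append to $\tau$ two slack variables for each clause. Then add unused variables so that the length $q$ of $\sigma$ is even and positive, and the total number $r$ of variables satisfies

$$L:=r+2\equiv0\pmod 4,\qquad L\ge2q+12.$$

The variables of $\sigma$ are numbered $1,\dots,q$. For a variable $s$ and a value $\beta\in\{0,1\}$, define $c_{s,\beta}\in\mathbb R^d$ as follows. Its entry for a clause is

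- $1$, if giving $s$ the value $\beta$ makes a literal of the clause true;
- $-\beta$, if $s$ is a slack variable of the clause;
- $0$, otherwise.

Then $\psi(\sigma,\cdot)$ is satisfiable if and only if $\sigma$ extends to some $\beta\in\{0,1\}^r$ with

$$\sum_{s=1}^r c_{s,\beta_s}=\mathbf 1.\tag{6}$$

*The ring.* There are $L$ *ring sites*, arranged on five sides.

| Side | Sites | Range |
|---|---|---|
| left | $(0,j)$ | $j=2,6,\dots,L-2$ |
| bottom | $(i,0)$ | $i=2$ and $i=7,11,\dots,L-1$ |
| right | $(L+1,j)$ | $j=2,6,\dots,L-2-2q$ |
| diagonal | $p_s=(L-1-2q+2s,\ L-2s)$ | $s=1,\dots,q$ |
| top | $(i,L)$ | $i=2$ and $i=7,11,\dots,L-1-2q$ |

They lie on the boundary of the convex pentagon

$$\{0\le i\le L+1,\ \ 0\le j\le L,\ \ i+j\le2L-1-2q\},$$

which orders them cyclically. Consecutive sites are at distance 4, except for the two steps of length 5 from $i=2$ to $i=7$. The four nondiagonal sides and their sites are called *flat*. The flat sites lie just outside the block of pixels

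$$R=\{1,\dots,L\}\times\{1,\dots,L-1\}.$$

The two distinguished links are

$$k_1=\{(4,0),(4,1)\},\qquad k_2=\{(4,1),(5,1)\}.$$

*The remote sites.* Put $\ell=2r+2q+2$ and $\nu=L+\ell$. The grid is $\{-5\nu\ell,\dots,5\nu\ell\}^2$, so $N>10L^2$. The *remote sites* are $(-5\nu h,0)$ for $h=1,\dots,\ell$. The last one lies on the left border and has degree $\deg p=3$. All other sites have degree 4 and are at distance at least $5\nu$ from the border.

*The mixing vectors.* Each site $p$ receives a vector $v_p\in\mathbb R^L\times\mathbb R^r\times\mathbb R^d$, whose first block is indexed by the ring sites. Let $e_p$ and $e_s$ denote unit vectors, and let $f\in\mathbb R^L$ be the indicator of the flat sites. A ring site receives $v_p=(e_p,0,0)$. The remote sites receive, in order:

1. the *master vector* $(-f,-\mathbf 1,-\mathbf 1)$;
2. the vectors $(g\,e_{p_s},e_s,c_{s,\beta})$ for $s\le q$ and $g\in\{\pm1,\pm2\}$, where $\beta=1$ if $g>0$ and $\beta=0$ otherwise;
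3. the vectors $(0,e_s,c_{s,\beta})$ for $s>q$ and $\beta\in\{0,1\}$;
4. at the border site, a second copy of $v_{(2,0)}$.

Let $\Delta=D^TD$ be the Laplacian of the grid, and let $o$ be a corner pixel. We define

$$Ax=\Big(x_o,\ \sum_{p\text{ site}}(\Delta x)_p\,v_p\Big).\tag{7}$$

### B. Contours and Truth Assignments

For $\gamma\in\{\pm1,\pm2\}^q$, put

$$w(\gamma)=\Big(-f+\sum_{s\le q}\gamma_se_{p_s},\ 0,\ 0\Big),$$

and let $\sigma(\gamma)\in\{0,1\}^q$ indicate the positive entries of $\gamma$.

*Proposition 2:* If $\psi(\sigma(\gamma),\cdot)$ is satisfiable, then $w(\gamma)$ is a sum of $L-1$ of the vectors $v_p$. Otherwise, its distance from the span of any $L-1$ of them exceeds $1/20$.

A set of links $J$ *touches* a site $p$ if one of its links contains $p$. Let $Z(J)$ be the set of touched sites, and put

$$\kappa(J)=\sum_{p\in Z(J)}\deg p.$$

This is the number of links needed to isolate those sites one by one.

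A *tour* is a set $K=\partial S$ of exactly $4L-2$ links such that

- $\{2,\dots,7\}\times\{1\}\subseteq S\subseteq R$;
- the regions of $K$ are $S$ and its complement;
- $A\mathbf 1_S=(0,w(\gamma))$ for some $\gamma\in\{\pm1,\pm2\}^q$.

Every tour contains $k_1$, and no tour contains $k_2$.

Draw pixels as unit squares, and draw each link as the closed segment shared by its two pixels. The *components* of $J$ are the connected components of this drawing.

*Proposition 3:* For the operator (7), every component $K$ of an economical set is itself economical. Moreover, either $K$ is a tour, or $\#K\ge\kappa(K)$ and $K$ contains neither $k_1$ nor $k_2$.

These two propositions explain Theorem 1. An edge at $k_1$ requires a whole tour, whose course along the diagonal selects $\sigma$. If $\psi(\sigma,\cdot)$ is satisfiable, then $L-1$ isolated pixels produce the same data with two fewer edges.

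*Remark 2:* For the Potts potential, equal to $\alpha$ for $t\neq0$ and to $0$ at $t=0$, the edges are the nonzero differences. Proposition 1 then holds for every $A$, by the same proof with $\eta=0$. Hence deciding whether a link is an edge of a Potts minimizer for some data is $\Sigma_2^p$-complete as well. △

## IV. The Upper Threshold for Injective Operators

The operator (7) has a large null space. When $A$ is injective, the data can force large jumps around any chosen set of pixels. This leads to a different source of hardness.

Take $q\ge2$ and the grid $\{1,\dots,N\}^2$ with $N\ge2q+1$. Put

$$T=\{(2s+1,3):s=1,\dots,q\},\qquad k=\{(1,3),(1,4)\}.$$

*Theorem 2:* Let $C$ be an injective matrix with $q$ columns such that $C^TC\mathbf 1$ has nonnegative entries. For $\delta>0$, let $Ax=(Cx|_T,\ \delta x|_{T^c})$, and put

$$\xi=\max_{u\in\{0,1\}^q}\ \min_{c\in\mathbb R}\|C(u-c\mathbf 1)\|^2.\tag{8}$$

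If (5) holds, then

$$\frac{\xi}{1+\eta}\le\frac{\alpha}{(\theta_k^+)^2}\le\xi+\delta^2n.\tag{9}$$

The single step $u_k$ of (3) is thus replaced by a maximum over all binary patterns.

*Corollary 2:* Fix rational $\alpha,\lambda>0$, and consider square grids with injective rational operators satisfying (5).

a) Approximating $\theta_k^+$ within any constant factor smaller than $\sqrt{\pi/2}$ is NP-hard.

b) Deciding whether $(\theta_k^+)^2$ is at most a given rational number is NP-hard even for diagonal $A$ with positive entries, written in binary.

Part b) concerns pointwise operators, the class used in [4, Figs. 2 and 3] to display the thresholds of signals.

## V. Conclusion

For signals, one matrix-vector computation tells whether a difference can ever be an edge, and the thresholds of [4] are nondegenerate exactly when it can. For images, the same question is $\Sigma_2^p$-complete under strong smoothing. Unless P = NP, no extension of [4] that can be evaluated in polynomial time is accurate within a finite factor for all operators. Injectivity does not make the upper threshold tractable either. Our results leave open the case of convolution operators, and that of the lower threshold for injective operators.

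## Appendix A
## Reformulation in Terms of Edge Sets

As with the line variables of [1], [2], put

$$F_J(x,y)=\|Ax-y\|^2+\lambda^2\sum_{k\notin J}(Dx)_k^2,\qquad Q_J(y)=\min_xF_J(x,y).$$

Then $\mathcal E(x,y)=\min_J[F_J(x,y)+\alpha\#J]$, and the minimum is attained at $J=\mathcal J(x)$. Hence global minimizers exist, and

$$\min_x\mathcal E(x,y)=\min_J\,[Q_J(y)+\alpha\#J].\tag{10}$$

If $\hat x$ is a global minimizer, then $J=\mathcal J(\hat x)$ attains the minimum in (10), and $\hat x$ minimizes $F_J(\cdot,y)$.

*Lemma 1:* For all $J$ and $y$,

$$Q_J(y)\le\operatorname{dist}(y,W_J)^2\le(1+\eta)\,Q_J(y).$$

*Proof:* The first inequality follows by restricting $x$ to $X_J$.

For the second, take any $x$ and put $t=(\sum_{k\notin J}(Dx)_k^2)^{1/2}$. Define $x^\circ\in X_J$ by giving each region the value of $x$ at one of its pixels. Two pixels of a region are joined by a path of fewer than $n$ links outside $J$. By the Cauchy–Schwarz inequality, $|x_p-x_p^\circ|\le\sqrt n\,t$, so $\|x-x^\circ\|\le nt$. Therefore

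$$\operatorname{dist}(y,W_J)\le\|Ax-y\|+n\|A\|t\le\sqrt{(1+\eta)F_J(x,y)}.\qquad\blacksquare$$

## Appendix B
## Proofs Relevant to Section II

### A. Proof of Proposition 1

*Necessity.* Projecting $y$ onto the range of $A$ changes $\mathcal E$ by a constant, so we may assume that $y$ is in that range. There are fewer than $2n$ links, hence $\min_x\mathcal E(x,y)<2n\alpha$.

Let $J=\mathcal J(\hat x)$, and suppose that $\#J'<\#J$ and $W_{J'}\supseteq W_J$. Lemma 1 and (5) give

$$Q_{J'}(y)\le(1+\eta)Q_J(y)<Q_J(y)+\alpha.$$

This contradicts the optimality of $J$ in (10).

*Sufficiency.* Let $J$ be economical. Each condition $(Dx)_k=0$ with $k\in J$ defines a proper subspace of $X_J$. So does each condition $Ax\in W_{J'}$ with $\#J'<\#J$. Choose $x\in X_J$ outside these finitely many subspaces, and put $y=sAx$.

For large $s$, we have $\mathcal J(sx)=J$ and $\mathcal E(sx,y)=\alpha\#J$. If $\#J'<\#J$, then $Q_{J'}(y)\to\infty$ by Lemma 1. Every other $J'$ gives at least $\alpha\#J$ in (10). Hence $sx$ is a global minimizer for large $s$. ∎

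## Appendix C
## Proofs Relevant to Section III

### A. Proof of Proposition 2

Suppose that $\beta$ extends $\sigma(\gamma)$ and solves (6). Take the master vector, the vector with $g=\gamma_s$ for each $s\le q$, and the vector with value $\beta_s$ for each $s>q$. These $r+1=L-1$ vectors sum to $w(\gamma)$.

Conversely, suppose that a combination of at most $L-1$ vectors is within $\varepsilon=1/20$ of $w(\gamma)$. All $L$ entries of its first block are then nonzero. Every vector other than the master has at most one nonzero entry in that block. So some entry is supplied by the master alone. That entry is flat, and the coefficient $\mu$ of the master satisfies $|\mu-1|\le\varepsilon$.

The second block now requires, for each of the $r$ variables, a vector belonging to that variable. This exhausts the $r+1$ available vectors. Thus each variable $s$ contributes exactly one vector, with some value $\beta_s$ and a coefficient $\mu_s$ such that $|\mu_s-1|\le2\varepsilon$.

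For $s\le q$, the entry at $p_s$ shows that the chosen $g$ has the sign of $\gamma_s$. Hence $\beta$ extends $\sigma(\gamma)$.

Finally, each clause involves at most five variables, including its slack variables. Every entry of the integer vector $\sum_sc_{s,\beta_s}-\mathbf 1$ therefore has magnitude at most $\varepsilon+\varepsilon+5\cdot2\varepsilon<1$. So (6) holds. ∎

### B. Geometry of the Ring

*Lemma 2:*

i) Two ring sites that are $h$ steps apart, counted the shorter way round, are at distance at least $4\min\{h,3\}$.

ii) If $4\le z<L$, the smallest axis-parallel rectangle containing $z$ given ring sites, viewed as points, has perimeter at least $4z+6$.

*Proof:* i) Both coordinates are monotone along each of the arcs left–bottom, bottom–right, right–diagonal–top, and top–left. Along such an arc distances add, and each step has length at least 4. The pairs not covered are left–right, top–bottom, left–diagonal, and bottom–diagonal. For these, one coordinate differs by at least $L-2q\ge12$.

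ii) If the sites meet all four flat sides, the perimeter is $4L+2\ge4z+6$.

Otherwise they miss a whole flat side, which has at least three sites. Since $z\ge4$, the two chosen sites on either side of this omission are at least three steps apart in both directions. By convex position, the perimeter of the rectangle is the sum of the distances between cyclically successive chosen sites. By i), this sum is at least $4(z-1)+12$. ∎

### C. Proof of Proposition 3

*Step 1: Components are economical.* Let $x\in X_J$, and let $K$ be a component of $J$. The segments of the four links inside any $2\times2$ block of pixels share a point. So all links of $J$ in that block belong to one component.

The field equal to $Dx$ on $K$ and to zero elsewhere therefore has zero circulation around every such block. Hence it is the gradient of an element of $X_K$. It follows that $X_J=X_K+X_{J\setminus K}$.

If $\#K'<\#K$ and $W_{K'}\supseteq W_K$, then $(J\setminus K)\cup K'$ shows that $J$ is not economical. So the components of an economical set are economical.

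*Step 2: Comparison with isolated sites.* If $x\in X_J$ and $p\notin Z(J)$, then $(\Delta x)_p=0$. Thus, for every $J$,

$$W_J\subseteq\mathbb R\times\operatorname{span}\{v_p:p\in Z(J)\}.\tag{11}$$

Also, $A\mathbf 1=(1,0)$ and $A\mathbf 1_{\{p\}}=(0,(\deg p)v_p)$ for each site $p$. So every set of sites $Z$ satisfies

$$W_{\partial Z}=\mathbb R\times\operatorname{span}\{v_p:p\in Z\},\qquad\#\partial Z=\sum_{p\in Z}\deg p.\tag{12}$$

Consequently, an economical component $K$ satisfies

$$1\le\#K\le\kappa(K)\le4\nu.\tag{13}$$

It touches at least one site. Since it is connected, any two pixels of its links are at distance at most $4\nu$.

*Step 3: The bounding box.* Choose $x\in X_K$ with distinct values on distinct regions. Then $(Dx)_k\neq0$ exactly for $k\in K$. By Step 2, $K$ does not reach the top, bottom, or right border. We normalize $x$ to vanish there, and we let $S$ be its support.

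Suppose that $K$ touches the border site. It then touches no other site and avoids $k_1,k_2$. Any pixel of $S$ gives two links of $K$ in its column and one in its row. So $\#K\ge3=\kappa(K)$, as required.

In all other cases, $x$ vanishes on the whole border. Let $B$ be the smallest rectangular block of pixels containing $S$, with $a$ columns and $b$ rows. Every row and column of $B$ meets $S$, since an empty one would disconnect $K$. Each of these lines therefore contains at least two links of $K$. With $z=\#Z(K)$, we get

$$2(a+b)\le\#K\le4z.\tag{14}$$

Each link of $K$ has a pixel in $B$, so each touched site is within distance 1 of $B$. Two touched sites are therefore at distance at most $a+b\le2z$. Likewise, the smallest rectangle containing $Z(K)$ has perimeter at most $2(a+b)+4\le4z+4$. If $z\ge2$, all touched sites are ring sites by Step 2.

*Step 4: The case $z<L$.*

- If $z=1$, then $\#K=4=\kappa(K)$, and $B$ is a single pixel within distance 1 of a site.
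- If $z=2$, Lemma 2 forces $a+b=4$, so $\#K=8=\kappa(K)$. The two sites are at distance exactly $a+b$. A shortest path between them then passes through opposite corners of $B$. So $B$ lies in the rectangle spanned by two consecutive sites at distance 4.
- If $z=3$, two of the sites are at least two steps apart. Their distance is at least $8>2z$, which is impossible.
- If $4\le z<L$, Lemma 2 ii) contradicts the bound $4z+4$.

The sites $(2,0)$ and $(7,0)$ are at distance 5. Hence, in the first two cases, $B$ contains none of $(4,0)$, $(4,1)$, $(5,1)$, and $K$ avoids $k_1$ and $k_2$.

*Step 5: The case $z=L$.* In (12), replace the ring site $(2,0)$ by the border site, which has the same vector and degree 3. This gives $\#K\le4L-1$.

The box $B$ is within distance 1 of sites on all four flat sides, so $B\supseteq R$. By (14), $B=R$ and $2(a+b)=4L-2$. Thus every row and column through $R$ contains exactly two links of $K$, except possibly for one *exceptional* line with three. It follows that $S$ meets each line in an interval. Moreover, $x$ is constant on that interval unless the line is exceptional.

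Each flat site is touched and lies outside $R$, so its unique neighbor in $R$ belongs to $S$. By the interval property, $S$ contains rows 2 and 6 of $R$, columns 2 and 7 of $R$, and $\{2,\dots,7\}\times\{1\}$.

Suppose that no column is exceptional. Then $x$ is constant on the part of $S$ in each column. It is also constant on at least one of rows 2 and 6, and that row meets all the columns. Hence $x$ is constant on $S$. If a column is exceptional, exchange the roles of rows and columns and use columns 2 and 7.

So $x$ takes two values, and the regions of $K$ are $S$ and its complement. Thus $K=\partial S$, and $\#K=4L-2$.

The image $\Delta\mathbf 1_S$ equals $-1$ at the flat sites and $0$ at the remote sites. Consider a diagonal site $p_s$, and recall that $S$ contains row 2 and column 2 of $R$. If $p_s\in S$, the interval property puts its left and lower neighbors in $S$. If $p_s\notin S$, it keeps its right and upper neighbors out of $S$. Since $p_s$ is touched, $(\Delta\mathbf 1_S)_{p_s}\in\{\pm1,\pm2\}$. Therefore $K$ is a tour. ∎

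### D. Proof of Theorem 1

The construction has polynomial size. No pixel is within distance 1 of two sites, so the entries of $A$ are integers in $[-8,8]$. Since $m\le n$, we have $\|A\|^2\le64n^2$. Since $n\ge128$, the assumption $\lambda\ge n^3$ implies (5).

*Part a).* Let $\psi$ be negative, and let $K$ be a tour. Then $W_K$ is spanned by $(1,0)$ and some $(0,w(\gamma))$. By Proposition 2 and (12), $W_K\subseteq W_{J'}$ for some $J'$ with $\#J'\le4L-4$. So no tour is economical.

Let $\hat x$ be a global minimizer for any $y$, and put $J=\mathcal J(\hat x)$. By Propositions 1 and 3, $\#J\ge\kappa(J)$ and $k_1,k_2\notin J$. Define

$$x'=\hat x_o\mathbf 1+\sum_{p\text{ site}}\frac{(\Delta\hat x)_p}{\deg p}\,\mathbf 1_{\{p\}}.$$

Then $Ax'=A\hat x$. The sets $\partial\{p\}$ of the sites are pairwise disjoint and avoid $k_1,k_2$. Those with $p\notin Z(J)$ also avoid $J$. Summing over untouched sites and using the Cauchy–Schwarz inequality, we find

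$$\begin{aligned}\Phi(x')&\le\alpha\,\kappa(J)+\lambda^2\sum_{p\notin Z(J)}\frac{(\Delta\hat x)_p^2}{\deg p}\\&\le\alpha\#J+\lambda^2\sum_{p\notin Z(J)}\ \sum_{k\in\partial\{p\}}(D\hat x)_k^2\\&\le\Phi(\hat x)-\lambda^2(D\hat x)_{k_1}^2-\lambda^2(D\hat x)_{k_2}^2.\end{aligned}$$

Since $\hat x$ is a global minimizer, both differences vanish.

*Part b), the link $k_1$.* Let $\psi(\sigma,\cdot)$ be unsatisfiable, and put

$$S_\sigma=\{(i,j)\in R:i+j<2L-1-2q\}\cup\{p_s:\sigma_s=1\}.$$

This set meets each row and column of $R$ in a nonempty interval, so $\#\partial S_\sigma=4L-2$. Also, $A\mathbf 1_{S_\sigma}=(0,w(\gamma))$ with $\gamma_s=4\sigma_s-2$.

Put $x_0=N\sqrt\alpha\,\mathbf 1_{S_\sigma}$ and $y_0=Ax_0$. Let $\|y-y_0\|<\sqrt\alpha$, and let $J$ be the edge set of a global minimizer for $y$. Since $\mathcal E(x_0,y)<(4L-1)\alpha$, we have

$$\#J\le4L-2,\qquad Q_J(y)<4L\alpha.$$

By Lemma 1,

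$$\operatorname{dist}(A\mathbf 1_{S_\sigma},W_J)\le\frac{1+\sqrt{8L}}N\le\frac1{20}.$$

By (11) and Proposition 2, $J$ touches at least $L$ sites. Only one site has degree 3, so $\kappa(J)\ge4L-1>\#J$. By Propositions 1 and 3, some component of $J$ is a tour. Counting links shows that $J$ equals this tour. Hence $k_1\in J$ and $k_2\notin J$.

For $y=y_0$, it follows that the minimum is at least $(4L-2)\alpha=\mathcal E(x_0,y_0)$. So $x_0$ is a global minimizer, and $\theta_{k_1}^+\le N\sqrt\alpha$.

*Part b), the link $k_2$.* Fix a tour $K=\partial S$. The operator $A$ is injective on $X_K=\operatorname{span}\{\mathbf 1,\mathbf 1_S\}$. So $F_K(\cdot,y)$ has a unique minimizer $x$, determined by

$$\lambda^2\Delta_Kx=A^T(y-Ax),\tag{15}$$

where $\Delta_K$ is the Laplacian of the grid without the links of $K$. Thus $(Dx)_{k_2}$ is a linear form in $y$. We show that this form is not identically zero.

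The vector $\rho=(0,v_{(2,0)}-v_{(7,0)})$ is orthogonal to $W_K$. So $A^T\rho$ is orthogonal to $X_K=\operatorname{Ker}\Delta_K$, and there is an $x$ with $\lambda^2\Delta_Kx=A^T\rho$. This $x$ solves (15) for $y=Ax+\rho$.

On $S$, the image $A^T\rho$ equals $1$ at $(7,1)$, equals $-1$ at $(2,1)$, and vanishes elsewhere. Hence $\lambda^2x$ is the potential of a unit electric current from $(7,1)$ to $(2,1)$ in the connected graph induced on $S$.

By Kirchhoff's theorem [16, Ch. II], the current from $(5,1)$ to $(4,1)$ equals $P_+-P_-$. Here $P_+$ is the proportion of spanning trees whose path from $(7,1)$ to $(2,1)$ crosses $k_2$ in that direction, and $P_-$ is the proportion for the opposite direction.

The straight path extends to a spanning tree, so $P_+>0$. A path counted by $P_-$ would contain disjoint paths from $(7,1)$ to $(4,1)$ and from $(5,1)$ to $(2,1)$. Both would lie in the half-plane $j\ge1$, with endpoints alternating along its boundary. This is impossible by planarity. So $P_-=0$, and the form is nonzero.

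Now remove from the ball $\|y-y_0\|<\sqrt\alpha$ the kernels of these finitely many forms, one for each tour. What remains is a nonempty open set with the stated properties. ∎

### E. Proof of Corollary 1

Hardness follows from Theorem 1 and Remark 1, using $k_1$ for the first problem and $k_2$ for the second.

Under (5), Proposition 1 shows that $\theta_k^+<\infty$ if and only if

$$\exists J\ni k\quad\forall J':\quad\#J'\ge\#J\ \text{ or }\ W_J\not\subseteq W_{J'}.$$

The inner condition is a rank computation, so the problem belongs to $\Sigma_2^p$. ∎

## Appendix D
## Proofs Relevant to Section IV

### A. Proof of Theorem 2

*Right inequality.* We adapt the comparison of [4], with a region in place of a step. Let $\hat x$ be a global minimizer with $k\in J=\mathcal J(\hat x)$. By Proposition 1, $k$ joins two different regions of $J$. Let $S$ be one of them, and let $t$ be the value of $\hat x$ at the pixel of $k$ in $S$ minus its value at the other pixel.

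For $c\in\mathbb R$, put $x'=\hat x-t(\mathbf 1_S-c\mathbf 1)$. This changes only differences in $J$, and it cancels the one at $k$. So $\Phi(x')\le\Phi(\hat x)-\alpha$.

Since $\hat x$ minimizes $F_J(\cdot,y)$, the residual $A\hat x-y$ is orthogonal to $W_J$. Global minimality therefore gives

$$t^2\|A(\mathbf 1_S-c\mathbf 1)\|^2\ge\alpha.$$

Put $u=\mathbf 1_S|_T$, and take $c=\mathbf 1^TC^TCu/\|C\mathbf 1\|^2$, which attains the inner minimum in (8). The hypothesis on $C$ gives $c\in[0,1]$. The squared norm above is then at most $\xi+\delta^2n$, as required.

*Left inequality.* Let $u$ attain (8). Note that $\xi>0$, because $C$ is injective and $q\ge2$. Define two combs:

- $S$ consists of $\{1,\dots,2q+1\}\times\{5\}$, the pixel $(1,4)$, and the teeth $\{2s+1\}\times\{3,4\}$ with $u_s=1$;
- $S'$ consists of $\{1,\dots,2q+1\}\times\{1\}$, the pixels $(1,2)$ and $(1,3)$, and the teeth $\{2s+1\}\times\{2,3\}$ with $u_s=0$.

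Both are connected, their union contains $T$, and $k$ is the only link between them. Let $U$ be the set of remaining pixels. Put

$$t=\sqrt{\alpha(1+\eta)/\xi},\qquad x=t\,\mathbf 1_S+H\,\mathbf 1_U,\qquad y=Ax.$$

Then $\mathcal E(x,y)\le\alpha(\#\partial U+1)$. We check that no $J$ gives less in (10) when $H$ is large.

- If $J\not\supseteq\partial U$, injectivity gives $A\mathbf 1_U\notin W_J$. So $Q_J(y)\to\infty$ as $H\to\infty$.
- If $J$ strictly contains $\partial U$, then $\#J\ge\#\partial U+1$.
- If $J=\partial U$, every element of $X_J$ is constant on $T$. So $\operatorname{dist}(y,W_J)^2\ge t^2\xi$, and Lemma 1 gives $Q_J(y)\ge\alpha$.

Thus $x$ is a global minimizer. Since $\xi\le n\|A\|^2\le\lambda^2$, we have $t\ge\theta$. Hence $k$ is an edge of $x$, and $\theta_k^+\le t$. ∎

### B. Proof of Corollary 2

By Remark 1, we may choose $\lambda$ as part of each instance.

a) It is NP-hard to approximate $b=\max_{z\in\{\pm1\}^h}\|Bz\|$, which is the $\ell_2\to\ell_1$ norm of $B^T$, within any constant factor smaller than $\sqrt{\pi/2}$ [17, Th. 1.3]. After rounding and scaling, we may take $B$ to be a nonzero integer matrix, so that $b\ge1$.

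Put $q=2h$ and $\delta=1/n$, and define

$$C(u,u')=(B(u-u'),\ \delta u,\ \delta u').$$

Then $C$ is injective, and $C^TC\mathbf 1=\delta^2\mathbf 1$. For binary $u,u'$, the difference $u-u'$ runs over $\{0,\pm1\}^h$. By convexity, $b^2\le\xi\le b^2+\delta^2q$. Choose $\lambda$ to satisfy (5). Then (9) gives

$$\frac{b^2}{1+1/(2n)}\le\frac\alpha{(\theta_k^+)^2}\le b^2\Big(1+\frac2n\Big).$$

Enlarging the grid makes both factors as close to 1 as needed.

b) It is NP-complete to decide whether positive integers $w_1,\dots,w_q$, with sum $W$, have a subset of sum $W/2$ [18]. For binary $u$,

$$\min_c\sum_sw_s(u_s-c)^2=\frac W4-\frac{(w^Tu-W/2)^2}W,$$

and the minimum is attained in $[0,1]$. The maximum over $u$ is $W/4$ if such a subset exists, and at most $W/4-1/(4W)$ otherwise.

Put $\varepsilon=1/(100W)$. Choose a positive rational diagonal matrix $C$ with $\sum_s|C_{ss}^2-w_s|\le\varepsilon$. Then $\xi$ is within $\varepsilon$ of that maximum. Choose $\delta$ and $\lambda$ so that (5) holds, $\delta^2n\le\varepsilon$, and $\eta W\le\varepsilon$. All these numbers have polynomial bit length, and $A$ is diagonal after its rows are reordered.

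By (9), $\alpha/(\theta_k^+)^2$ is within $2\varepsilon$ of the maximum. It is therefore at least $W/4-1/(8W)$ exactly when the subset exists. ∎
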